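# A Short Proof of the Limit Theorem for Fully Modified GLS in Cointegrating Polynomial Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Reuvers (2019) derived a zero-mean Gaussian mixture limit for a Fully Modified Generalized Least Squares (FM-GLS) estimator of seemingly unrelated cointegrating polynomial regressions. This paper gives a short and self-contained proof of their theorem. The fitted autoregressive filter is measured in a norm whose weights record how far the regressors move when they are lagged. One Cauchy–Schwarz inequality then replaces the fitted filter by the true one, and the second order bias appears as the contribution of a single term. The proof needs neither Baxter's inequality nor consistency of the estimated inverse autocovariance matrix. It covers the original estimator under slightly weaker assumptions.

**JEL Classification:** C13, C32

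**Keywords:** Autoregressive Approximation, Cointegrating Polynomial Regression, Fully Modified Estimation, Generalized Least Squares

## 1 Introduction

A cointegrating polynomial regression relates a variable to time trends and to integer powers of integrated processes. The Environmental Kuznets Curve is the leading application. Wagner and Hong (2016) adapted the fully modified corrections of Phillips and Hansen (1990) to this model, and Wagner et al. (2020) treated systems of such equations. Lin and Reuvers (2019), henceforth LR, added a GLS weighting matrix built from vector autoregressions of growing order. Their main result, Theorem 3, gives the limiting distribution of the resulting FM-GLS estimator. Our comparisons refer to the arXiv text of August 2020. A journal version has appeared as Lin and Reuvers (2026), but we have not been able to consult its proofs.

The argument in LR, which is the only one we know, has three stages. First, the GLS estimator based on population finite-order predictors is analysed. This uses Baxter's inequality, a law of large numbers under near epoch dependence, and existing limit theorems for nonlinear functions of integrated processes. Second, the estimated weighting matrix is shown to approach the inverse autocovariance matrix in operator norm. This takes four supplementary lemmas, and the consistency of the long-run covariance estimators is deduced from it. Third, the steps of the first stage are invoked again with estimated coefficients.

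We replace this route by three observations.

1. Apart from the ends of the sample, the weighting matrix acts as a two-sided filter. In a norm adapted to the regressors, this filter converges to its infinite-order counterpart. Population finite-order predictors are therefore never needed.
2. After the true filter is applied, the errors are i.i.d. and the regressors are predictable up to one first difference. The predictable part gives the stochastic integral, and the first difference gives the bias.
3. The one-sided long-run covariance estimator is computed by a contracting recursion. A crude bound on the starting values is enough.

Several ingredients are borrowed. That a filter acts on slowly varying regressors through its value at frequency zero is the idea behind the equivalence of OLS and GLS in Grenander and Rosenblatt (1957) and Phillips and Park (1988); see Amemiya (1973) for estimated autoregressive filters. Weighted convolution norms go back to Beurling (1938). Our treatment of the fitted autoregressions follows Berk (1974) and Lewis and Reinsel (1985). The expansion of the unweighted sample moments is known (Wagner and Hong, 2016), and we reprove it by the method of Hansen (1992); see also Liang et al. (2016). The estimator and its limit are due to LR. The contribution here is the shorter argument.

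Section 2 sets up the model and the weighting matrix, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

The notation is as follows. We write $\|\cdot\|$ for the Frobenius norm, $L$ for the lag operator, $\nabla=1-L$, and $\Rightarrow$ for weak convergence. The constant $C$ may change from line to line. A bold symbol such as $\mathbf u$ denotes the sample $u_1,\dots,u_T$. It is stacked in matrix products, and is otherwise viewed as a sequence on $\mathbb Z$ that is **zero outside $\{1,\dots,T\}$**. For sequences of matrices, $\|\mathbf w\|^2=\sum_t\|\mathbf w_t\|^2$ and $\langle\mathbf Y,\mathbf w\rangle=\sum_t\mathbf Y_t'\mathbf w_t$, so that $\|\langle\mathbf Y,\mathbf w\rangle\|\le\|\mathbf Y\|\,\|\mathbf w\|$. For a filter $\Theta(z)=\sum_j\Theta_jz^j$ we put $|\Theta|_1=\sum_j\|\Theta_j\|$. "With probability approaching one" is abbreviated w.p.a.1.

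## 2 The Model

Consider the $n$ equations

$$y_t=Z_t'\beta+u_t,\qquad x_t=x_{t-1}+v_t,\qquad t=1,\dots,T,$$

where $Z_t=\operatorname{diag}[z_{1t},\dots,z_{nt}]$ and $z_{it}=[1,t,\dots,t^{d_i},x_{it},\dots,x_{it}^{s_i}]'$. The orders $d_i$ and $s_i$ are fixed, and $x_0=0$ (see Remark 2). In stacked form, $\mathbf y=\mathbf Z\beta+\mathbf u$ with $\mathbf Z=[Z_1,\dots,Z_T]'$. The errors are the stationary solutions of

$$\mathcal A(L)u_t=\eta_t,\qquad\mathcal D(L)v_t=\epsilon_t,$$

with $\mathcal A(z)=I_n-\sum_{j\ge1}A_jz^j$ and $\mathcal D(z)=I_n-\sum_{j\ge1}D_jz^j$. Setting $\xi_t=[u_t',v_t']'$, $\zeta_t=[\eta_t',\epsilon_t']'$ and $\mathcal F=\operatorname{diag}[\mathcal A,\mathcal D]$, we have $\mathcal F(L)\xi_t=\zeta_t$.

The weighting matrix of LR is a banded block version of the modified Cholesky decomposition of Pourahmadi (1999). Let $\hat u_t$ be first stage residuals and let $q=q_T$ be the banding parameter. For $0\le\ell\le q$, regress $\hat u_t$ on its first $\ell$ lags over $t=\ell+1,\dots,T$. Denote the fitted filter and the residual covariance matrix by

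$$\hat{\mathcal A}_\ell(z)=I_n-\sum_{j=1}^\ell\hat A_j(\ell)z^j,\qquad\hat S(\ell)=\frac1{T-\ell}\sum_{t=\ell+1}^T\big[\hat{\mathcal A}_\ell(L)\hat u_t\big]\big[\hat{\mathcal A}_\ell(L)\hat u_t\big]'.$$

Put $\ell_t=\min(t-1,q)$, and define the block lower triangular matrix $\hat M$ by $(\hat M\mathbf w)_t=\hat{\mathcal A}_{\ell_t}(L)w_t$. The weighting matrix, written $\widehat{\Sigma_u^{-1}}(q)$ in LR, is

$$\hat W=\hat M'\hat{\mathcal S}^{-1}\hat M,\qquad\hat{\mathcal S}=\operatorname{diag}[\hat S(\ell_1),\dots,\hat S(\ell_T)].\tag{2.1}$$

The same construction applied to $\hat\xi_t=[\hat u_t',v_t']'$ yields $\hat{\mathcal F}_\ell$, $\hat S_\xi(\ell)$, $\hat M_\xi$ and $\hat{\mathcal S}_\xi$.

## 3 Asymptotic Theory

We first expand the GLS sample moments, then treat the long-run covariance estimators, and finally combine the two. The assumptions and the main result (Theorem 3) carry the same numbers as in LR.

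**Assumption 1 (Innovations).**
*(a) The $\zeta_t$ are i.i.d. with mean zero, $\mathbb E\|\zeta_t\|^4<\infty$, and covariance matrix $\Sigma=\left[\begin{smallmatrix}\Sigma_{\eta\eta}&\Sigma_{\eta\epsilon}\\\Sigma_{\epsilon\eta}&\Sigma_{\epsilon\epsilon}\end{smallmatrix}\right]\succ0$.*
*(b) $\det\mathcal F(z)\ne0$ for $|z|\le1$, and $\sum_jj(\|A_j\|+\|D_j\|)<\infty$.*

LR require a moment of order greater than four. Besides the ergodic theorem, we use three standard results. Let $\mathcal I_t=\sigma(\zeta_s:s\le t)$.

- *Wiener's lemma.* If a power series has absolutely summable coefficients and no zero in $|z|\le1$, then its reciprocal has absolutely summable coefficients. Applied to $\det\mathcal F$, this gives $|\Psi|_1<\infty$ for $\Psi=\mathcal F^{-1}$. The identity $d\Psi/dz=-\Psi(d\mathcal F/dz)\Psi$ then gives $\sum_jj\|\Psi_j\|<\infty$.
- *The invariance principle for linear processes* (Phillips and Solo, 1992). Under this summability condition, $T^{-1/2}\sum_{t=1}^{[rT]}(\zeta_t,\xi_t)\Rightarrow(B_\zeta(r),B_\xi(r))$. Here $B_\zeta$ is a Brownian motion with covariance matrix $\Sigma$, and $B_\xi=[B_u',B_v']'=\Psi(1)B_\zeta$.
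- *Convergence of martingale transforms* (Kurtz and Protter, 1991, Theorem 2.2). Suppose that $H_{Tt}$ is $\mathcal I_t$-measurable and that $(H_{T,[rT]},T^{-1/2}\sum_{t=1}^{[rT]}\zeta_t)\Rightarrow(H(r),B_\zeta(r))$ in the Skorokhod topology. Then, jointly, $T^{-1/2}\sum_{t=1}^TH_{T,t-1}\zeta_t\Rightarrow\int_0^1H\,dB_\zeta$.

The long-run covariance matrices are $\Omega=\Psi(1)\Sigma\Psi(1)'\succ0$ and

$$\Delta=\sum_{h\ge0}\mathbb E(\xi_t\xi_{t+h}')=\sum_{0\le i\le j}\Psi_i\Sigma\Psi_j'.$$

They are partitioned like $\xi_t$, and $\Delta_{v\xi}=[\Delta_{vu},\Delta_{vv}]$. With $P=[I_n,-\Omega_{uv}\Omega_{vv}^{-1}]$, define

$$B_{u.v}=PB_\xi,\qquad\Omega_{u.v}=P\Omega P',\qquad\Delta_{vu}^+=\Delta_{v\xi}P',\qquad\Gamma=\Omega_{uu}^{-1}\Omega_{uv}\Omega_{vv}^{-1}.$$

### 3.1 The Feasible GLS Sample Moments

Three more definitions are needed.

(a) The scaling matrix is $G_T=\operatorname{diag}[G_{1T},\dots,G_{nT}]$, where $G_{iT}=T^{-1/2}\operatorname{diag}[1,T^{-1},\dots,T^{-d_i},T^{-1/2},\dots,T^{-s_i/2}]$. The scaled regressors are $X_t=Z_t'G_T$ for $1\le t\le T$ and $X_t=0$ otherwise. Within the sample, $\sqrt TX_t'=f(t/T,x_t/\sqrt T)$ for a fixed matrix of polynomials $f$. Set $J(r)=f(r,B_v(r))$.

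(b) Let $\hat b_i=[0_{d_i+1}',T,2\sum_{t=1}^Tx_{it},\dots,s_i\sum_{t=1}^Tx_{it}^{s_i-1}]'$. For an $n\times n$ matrix $\Lambda$, put $\hat b(\Lambda)=[\Lambda_{11}\hat b_1',\dots,\Lambda_{nn}\hat b_n']'$ and $b_T(\Lambda)=G_T\hat b(\Lambda)$.

(c) For an $n\times2n$ matrix $K$, put $m_T(K)=\sum_{t=1}^TX_{t-1}'K\Psi(1)\zeta_t$.

Take $H_{Tt}=f(t/T,x_t/\sqrt T)K\Psi(1)$. Its martingale transform differs from $m_T(K)$ only in the negligible first term. Hence, for fixed $K$ and $V\succ0$,

$$\big(\langle\mathbf X,V\mathbf X\rangle,\ m_T(K)\big)\Rightarrow\Big(\int_0^1JVJ'\,dr,\ \int_0^1JK\,dB_\xi\Big).\tag{3.1}$$

The nonzero entries of $b_T(\Lambda)$ are $\Lambda_{ii}T^{-1}\sum_tk(x_{it}/\sqrt T)^{k-1}$. They converge jointly with (3.1), so $b_T(\Lambda)=O_p(1)$.

The first limit in (3.1) is almost surely nonsingular. Otherwise $g(B_{v_i}(r))$ would be a polynomial in $r$ for some $i$ and some nonconstant polynomial $g$. The Brownian path would then be differentiable wherever $g'(B_{v_i}(r))\ne0$.

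**Assumption 2.** *$\|\hat{\mathbf u}-\mathbf u\|=O_p(1)$.*

**Assumption 3.** *$q\to\infty$ and $q^3/T\to0$.*

OLS residuals satisfy Assumption 2. For them, $\|\hat{\mathbf u}-\mathbf u\|^2=\langle\mathbf X,\mathbf u\rangle'\langle\mathbf X,\mathbf X\rangle^{-1}\langle\mathbf X,\mathbf u\rangle$, which is $O_p(1)$ by (3.1) and Lemma 1(c) below.

**Theorem 1 (GLS Sample Moments).** *Under Assumptions 1–3,*

$$\begin{aligned}G_T\mathbf Z'\hat W\mathbf ZG_T&=\langle\mathbf X,\Omega_{uu}^{-1}\mathbf X\rangle+o_p(1),\\G_T\mathbf Z'\hat W\mathbf u&=m_T\big([\Omega_{uu}^{-1},0]\big)+b_T\big(\Sigma_{\epsilon\eta}\Sigma_{\eta\eta}^{-1}\big)+o_p(1).\end{aligned}$$

The proof gives lag $j\in\mathbb Z$ the random weight

$$\omega_j=1+\sqrt T\,\|\mathbf X-L^j\mathbf X\|.\tag{3.2}$$

The vector $(\omega_1,\dots,\omega_q)$ has length $O_p(q)$, while the errors in the $q$ fitted coefficients have length $o_p(1/q)$. The weighted sum of the errors therefore vanishes, whatever the dependence between the fitted coefficients and the data.

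**Remark 1.** If $\hat W$ is built from population instead of sample regressions, then Theorem 1 holds under Assumption 1 whenever $1/q+q/T\to0$. With (3.1), this recovers LR's Theorem 1 on infeasible GLS. The result is not used below, and its proof closes the Appendix.

### 3.2 Consistent Estimation of Long-Run Covariance Matrices

For the two estimators of Wagner et al. (2020), consistency is assumed, as it is in LR.

**Assumption 4.** *$\hat\Omega\to_p\Omega$ and $\hat\Delta\to_p\Delta$.*

For FM-GLS it has to be proved, because LR use the specific estimators

$$\hat\Sigma=\hat S_\xi(q),\qquad\hat\Omega=\hat{\mathcal F}_q(1)^{-1}\hat\Sigma\,\hat{\mathcal F}_q(1)^{-1\prime},\qquad\hat\Delta=\sum_{t=T-r_T+1}^T\big[\hat M_\xi^{-1}\hat{\mathcal S}_\xi\hat M_\xi^{-1\prime}\big]_{tT}.\tag{3.3}$$

Here $[\cdot]_{tT}$ is the $2n\times2n$ block in position $(t,T)$.

**Assumption 5.** *$r_T\to\infty$ and $r_T\le T$.*

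LR also impose $r_T=O(q)$ and $r_Tq^3/T\to0$. We need neither condition.

**Theorem 2 (Long-Run Covariances).** *Under Assumptions 1–3 and 5, the estimators in (3.3) converge in probability to $\Sigma$, $\Omega$ and $\Delta$.*

### 3.3 Fully Modified Inference

Hats on $P$, $\Gamma$, $\Omega_{u.v}$ and $\Delta_{vu}^+$ denote plug-in estimators. Let $y_t^+=y_t-\hat\Omega_{uv}\hat\Omega_{vv}^{-1}v_t$. The FM-SOLS and FM-SUR estimators are

$$\big(\mathbf Z'(I_T\otimes\hat V)\mathbf Z\big)^{-1}\big[\mathbf Z'(I_T\otimes\hat V)\mathbf y^+-\hat b(\hat\Delta_{vu}^+\hat V)\big],\tag{3.4}$$

with $\hat V=I_n$ and $\hat V=\hat\Omega_{u.v}^{-1}$, respectively. The FM-GLS estimator uses (3.3) and equals

$$\big(\mathbf Z'\hat W\mathbf Z\big)^{-1}\big[\mathbf Z'\hat W\mathbf y-\mathbf Z'(I_T\otimes\hat\Gamma)\mathbf v-\hat b\big(\hat\Sigma_{\epsilon\eta}\hat\Sigma_{\eta\eta}^{-1}-\hat\Delta_{vv}\hat\Gamma'\big)\big].\tag{3.5}$$

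**Theorem 3 (Lin and Reuvers).** *The convergence*

$$G_T^{-1}(\hat\beta^+-\beta)\Rightarrow\Big(\int_0^1J(r)VJ(r)'\,dr\Big)^{-1}\int_0^1J(r)V\,dB_{u.v}(r)$$

*holds in each of the following cases:*

*(a) $\hat\beta^+$ is FM-SOLS, $V=I_n$, and Assumptions 1 and 4 hold;*

*(b) $\hat\beta^+$ is FM-SUR, $V=\Omega_{u.v}^{-1}$, and Assumptions 1 and 4 hold;*

*(c) $\hat\beta^+$ is FM-GLS, $V=\Omega_{uu}^{-1}$, and Assumptions 1–3 and 5 hold.*

Parts (a) and (b) originate in Wagner et al. (2020). Since $B_{u.v}$ is independent of $B_v$, all three limits are zero-mean Gaussian mixtures.

**Remark 2.** Any random starting value $x_0$ is allowed. By the binomial theorem, it replaces $Z_t$ and $\hat b(\Lambda)$ by $QZ_t$ and $Q\hat b(\Lambda)$, where $Q$ is triangular and $G_TQG_T^{-1}\to_pI$. The scaled estimation error is then multiplied by the transposed inverse of $G_TQG_T^{-1}$, which leaves the limit unchanged.

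## 4 Conclusion

The FM-GLS limit theorem uses two properties of the fitted autoregressions. The longest one must be consistent, with coefficient error $o_p(1/q)$, and the shorter ones must stay bounded. Both follow from second moment calculations. The operator norm consistency of $\hat W$ (LR's Theorem 2) is a separate result, which we neither use nor reprove. We have not tried to relax the condition $q^3/T\to0$.

## Appendix A: Proofs of Main Theorems

**Lemma 1 (Regressors).** *Let Assumption 1 hold.*

*(a) $\max_t\|X_t\|=O_p(T^{-1/2})$, and $\sum_{j=1}^p\omega_j^2=O_p(p^2)$ for any sequence $1\le p=p_T\le T$.*

*(b) If $w_t=\Theta(L)\zeta_t$ is $n$-dimensional and $|\Theta|_1<\infty$, then $\sum_{t=1}^T\nabla X_t'w_t=b_T(\mathbb Ev_tw_t')+o_p(1)$.*

*(c) If $\hat K\to_pK$ with $K$ nonrandom, then $\langle\mathbf X,\hat K\boldsymbol\xi\rangle=m_T(K)+b_T(\Delta_{v\xi}K')+o_p(1)$.*

*Proof.* The invariance principle gives $\max_{1\le t\le T}\|x_t\|=O_p(\sqrt T)$ and $\max_{1\le t\le T}\|v_t\|=o_p(\sqrt T)$.

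**(a)** On a ball of radius $O_p(1)$ containing all points $(t/T,x_t/\sqrt T)$, both $f$ and its Lipschitz constant are bounded by some $\lambda_T=O_p(1)$. This proves the first claim. It also gives, for $1\le j\le T$,

$$T\|\mathbf X-L^j\mathbf X\|^2\le\lambda_T^2\Big[2j+\sum_{t=j+1}^T\Big(\frac{j^2}{T^2}+\frac{\|x_t-x_{t-j}\|^2}T\Big)\Big],$$

where $2j$ accounts for the ends of the sample. Since $v_t$ has summable autocovariances, $\mathbb E\|x_t-x_{t-j}\|^2\le Cj$. The bracket therefore has mean at most $Cj$. Sum over $j\le p$ and apply Markov's inequality.

**(b)** The term $t=1$ is $O_p(T^{-1/2})$. For $2\le t\le T$, the deterministic entries of $\nabla X_t$ are $O(T^{-3/2})$ and contribute $o_p(1)$. By the mean value theorem, the entry belonging to $x_{it}^k$ equals $T^{-1}(g_t+o_p(1))v_{it}$ uniformly in $t$, where $g_t=k(x_{it}/\sqrt T)^{k-1}$. It remains to show that $T^{-1}\sum_tg_ta_t=o_p(1)$ for the stationary ergodic sequence $a_t=v_{it}w_{it}-\mathbb Ev_{it}w_{it}$.

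Cut the sample into blocks of fixed length $p$, dropping a negligible incomplete block. Because $\max_t|\nabla g_t|=o_p(1)$, we may freeze $g_t$ on each block. Thus

$$\Big|\frac1T\sum_tg_ta_t\Big|\le\max_t|g_t|\cdot\frac1T\sum_{\text{blocks}}\Big|\sum_{t\in\text{block}}a_t\Big|+o_p(1).$$

The first factor is $O_p(1)$. The second has mean at most $\mathbb E|p^{-1}\sum_{t=1}^pa_t|$, which tends to zero as $p\to\infty$ by the ergodic theorem.

**(c)** Let $\tilde\xi_t=\sum_{h\ge1}\mathbb E(\xi_{t+h}\mid\mathcal I_t)$. This is a linear process with summable coefficients, and $\xi_t=\Psi(1)\zeta_t-\nabla\tilde\xi_t$. Summation by parts gives

$$\langle\mathbf X,K\boldsymbol\xi\rangle=m_T(K)+\sum_{t=1}^T\nabla X_t'K(\xi_t+\tilde\xi_t)-X_T'K\tilde\xi_T.$$

The last term is $O_p(T^{-1/2})$ and $\mathbb Ev_t(\xi_t+\tilde\xi_t)'=\Delta_{v\xi}$, so (b) proves the claim for $\hat K=K$. The left side is linear in $K$ and is $O_p(1)$ for each $K$. Replacing $K$ by $\hat K$ therefore changes it by $o_p(1)$. ∎

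**Lemma 2 (Fitted Autoregressions).** *Let Assumptions 1–3 hold.*

*(a) $\sum_{j=1}^q\|\hat A_j(q)-A_j\|^2=o_p(q^{-2})$ and $\hat S(q)\to_p\Sigma_{\eta\eta}$.*

*(b) $\kappa_T:=\max_{0\le\ell\le q}\big(|\hat{\mathcal A}_\ell|_1+\|\hat S(\ell)\|+\|\hat S(\ell)^{-1}\|\big)=O_p(1)$.*

*The same holds for the autoregressions fitted to $\hat\xi_t$, with limits $\mathcal F$ and $\Sigma$.*

*Proof.* We treat $\hat u_t$. For $\hat\xi_t$, replace $(u,\eta,\mathcal A)$ by $(\xi,\zeta,\mathcal F)$ throughout.

*The design.* Let $U$ have rows $[u_t',\dots,u_{t-q}']$ for $q<t\le T$, and let $\hat U$ be its residual version. The spectral density of $u_t$ is bounded away from zero, since $|\mathcal A|_1<\infty$ and $\Sigma_{\eta\eta}\succ0$. Hence $\mathbb EU'U\succeq4c^2(T-q)I$ for some $c>0$.

For fixed $i,k,h$, the products $\zeta_{it}\zeta_{k,t-h}$ are uncorrelated over $t$, with variance at most $\mathbb E\|\zeta_t\|^4$. Expanding $u_t$ as a moving average and using Minkowski's inequality, we see that every entry of $U'U$ has variance at most $CT$. So $\|U'U-\mathbb EU'U\|=O_p(q\sqrt T)=o_p(T)$. Also, $\|\hat U-U\|=O_p(\sqrt q)$ by Assumption 2. Therefore, w.p.a.1,

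$$\|\hat Ua\|\ge c\sqrt T\,\|a\|\quad\text{for all }a.\tag{A.1}$$

We work on this event. Let $\hat U_\ell$ be the regressor matrix of the order $\ell$ fit. It arises from $\hat U$ by deleting columns and adding rows, so it satisfies (A.1) too. Next, $a'\hat{\mathcal A}_\ell(L)\hat u_t$ is a linear combination of $\hat u_t,\dots,\hat u_{t-q}$ whose coefficient vector has length at least $\|a\|$. Thus (A.1) gives $\hat S(\ell)\succeq c^2I_n$. Finally, $\operatorname{tr}\hat S(\ell)\le\|\hat{\mathbf u}\|^2/(T-q)=O_p(1)$. This bounds the last two terms in $\kappa_T$.

*The coefficients.* For $1\le\ell\le q$ and $\ell<t\le T$, write $\hat u_t=\sum_{j\le\ell}A_j\hat u_{t-j}+\eta_t+\rho_{t\ell}$, where

$$\rho_{t\ell}=\sum_{j>\ell}A_ju_{t-j}+(\hat u_t-u_t)-\sum_{j\le\ell}A_j(\hat u_{t-j}-u_{t-j}).$$

Let $E_\ell$ and $R_\ell$ have rows $\eta_t'$ and $\rho_{t\ell}'$. The transposed coefficient error is $(\hat U_\ell'\hat U_\ell)^{-1}\hat U_\ell'(E_\ell+R_\ell)$. By (A.1),

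$$\Big(\sum_{j\le\ell}\|\hat A_j(\ell)-A_j\|^2\Big)^{1/2}\le Ce_\ell,\qquad e_\ell:=\frac{\|\hat U_\ell'E_\ell\|}T+\frac{\|R_\ell\|}{\sqrt T}.\tag{A.2}$$

Let $e_\ell^0$ be $e_\ell$ computed with $u_t$ in place of $\hat u_t$, and put $\tau_\ell=\sum_{j>\ell}\|A_j\|$. Then

$$\max_{\ell\le q}|e_\ell-e_\ell^0|\le\Big(\frac{\sqrt q\,\|\boldsymbol\eta\|}T+\frac{|\mathcal A|_1}{\sqrt T}\Big)\|\hat{\mathbf u}-\mathbf u\|=O_p\big(\sqrt{q/T}\big)=o_p(1/q).$$

Moreover, $\mathbb E(e_\ell^0)^2\le C(\ell/T+\tau_\ell^2)$. The first term arises because the $u_{t-j}\eta_t'$, $j\ge1$, are martingale differences, and the second comes from Minkowski's inequality. Assumption 1 gives $\ell\tau_\ell\to0$ and $\sum_\ell\tau_\ell<\infty$. Consequently,

$$q^2\,\mathbb E(e_q^0)^2\le C\Big(\frac{q^3}T+q^2\tau_q^2\Big)\to0,\qquad\sum_{\ell\le q}\ell\,\mathbb E(e_\ell^0)^2\le C\Big(\frac{q^3}T+\sum_\ell\ell\tau_\ell^2\Big)\le C.$$

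Thus $e_q=o_p(1/q)$ and $\max_\ell\sqrt\ell\,e_\ell=O_p(1)$. By (A.2), the former is the first claim in (a). The latter completes (b), since $|\hat{\mathcal A}_\ell|_1\le|\mathcal A|_1+C\sqrt\ell\,e_\ell$.

Lastly, let $\Pi$ be the orthogonal projection on the columns of $\hat U_q$. The residual matrix $(I-\Pi)(E_q+R_q)$ differs from $E_q$ in norm by at most $\|\Pi E_q\|+\|R_q\|\le C\sqrt Te_q=o_p(\sqrt T)$. Hence $\hat S(q)=E_q'E_q/(T-q)+o_p(1)\to_p\Sigma_{\eta\eta}$. ∎

***Proof of Theorem 1.*** Define the two-sided filters

$$\hat\Phi(z)=\hat{\mathcal A}_q(z^{-1})'\hat S(q)^{-1}\hat{\mathcal A}_q(z),\qquad\Phi(z)=\mathcal A(z^{-1})'\Sigma_{\eta\eta}^{-1}\mathcal A(z),$$

and note that $\Phi(1)=\Omega_{uu}^{-1}$.

*Step 1: From the matrix to a filter.* For $\mathbf w\in\{\mathbf X,\mathbf u\}$, definition (2.1) reads

$$\mathbf X'\hat W\mathbf w=\sum_{t=1}^T\big(\hat{\mathcal A}_{\ell_t}(L)\mathbf X\big)_t'\,\hat S(\ell_t)^{-1}\big(\hat{\mathcal A}_{\ell_t}(L)\mathbf w\big)_t.$$

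Replacing $\ell_t$ by $q$ and summing over all $t\in\mathbb Z$ turns the right side into $\langle\hat\Phi(L)\mathbf X,\mathbf w\rangle$. Only the terms with $1\le t\le q$ or $T<t\le T+q$ change. Both before and after the change, each of them has norm at most $\kappa_T^3\,w^*\max_t\|X_t\|$, where $w^*$ is the largest of the first $q$ and last $q$ values of $\|w_t\|$. In both cases $w^*=O_p(\sqrt q)$; for $\mathbf w=\mathbf u$, bound the largest square by the sum of squares. The total change is therefore $O_p(\sqrt{q^3/T})$, and

$$\mathbf X'\hat W\mathbf w=\langle\hat\Phi(L)\mathbf X,\mathbf w\rangle+o_p(1).\tag{A.3}$$

*Step 2: From the fitted filter to the true filter.* Since $L$ is an isometry, the weights (3.2) satisfy

$$\omega_{-j}=\omega_j\ge1,\qquad\omega_{j+k}\le\omega_j+\omega_k-1\le\omega_j\omega_k.$$

In particular, $\omega_j\le j\omega_1$ for $j\ge1$. The norm $|\Theta|_\omega=\sum_j\omega_j\|\Theta_j\|$ is thus submultiplicative and invariant under $\Theta(z)\mapsto\Theta(z^{-1})'$. By the definition of the weights, every filter, random or not, satisfies

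$$\|\Theta(L)\mathbf X-\Theta(1)\mathbf X\|\le T^{-1/2}|\Theta|_\omega,\qquad\|\Theta(1)\|\le|\Theta|_\omega.\tag{A.4}$$

Lemma 1(a) gives $\omega_1=O_p(1)$, and hence $|\mathcal A|_\omega=O_p(1)$. By the Cauchy–Schwarz inequality and Lemmas 1(a) and 2(a),

$$|\hat{\mathcal A}_q-\mathcal A|_\omega\le\underbrace{\Big(\sum_{j=1}^q\omega_j^2\Big)^{1/2}}_{O_p(q)}\ \underbrace{\Big(\sum_{j=1}^q\|\hat A_j(q)-A_j\|^2\Big)^{1/2}}_{o_p(1/q)}+\ \omega_1\sum_{j>q}j\|A_j\|=o_p(1).$$

Submultiplicativity and $\hat S(q)\to_p\Sigma_{\eta\eta}$ now yield $|\hat\Phi|_\omega=O_p(1)$ and $|\hat\Phi-\Phi|_\omega=o_p(1)$. By (A.4) and $\|\mathbf X\|=O_p(1)$, we get $\|\hat\Phi(L)\mathbf X-\Omega_{uu}^{-1}\mathbf X\|=o_p(1)$. Together with (A.3), this proves the first claim of the theorem.

For the second claim, take $\Theta=\hat\Phi-\Phi$ in (A.4):

$$\|\langle\Theta(L)\mathbf X,\mathbf u\rangle\|\le\|\langle\mathbf X,\Theta(1)'\mathbf u\rangle\|+|\Theta|_\omega\,T^{-1/2}\|\mathbf u\|=o_p(1).$$

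Here the first term vanishes by Lemma 1(c) with $\hat K=[\Theta(1)',0]\to_p0$. So (A.3) becomes

$$\mathbf X'\hat W\mathbf u=\big\langle\mathcal A(L)\mathbf X,\ \Sigma_{\eta\eta}^{-1}\mathcal A(L)\mathbf u\big\rangle+o_p(1).\tag{A.5}$$

*Step 3: The martingale and the bias.* Let $\chi_t$ be the indicator of $1\le t\le T$. Then

$$(\mathcal A(L)\mathbf u-\boldsymbol\eta)_t=\sum_{j\ge1}(\chi_t-\chi_{t-j})A_ju_{t-j}.$$

Lag $j$ contributes at no more than $2j$ dates, so $\mathbb E\sum_t\|(\mathcal A(L)\mathbf u-\boldsymbol\eta)_t\|\le C\sum_jj\|A_j\|<\infty$. As $\max_t\|\mathcal A(L)X_t\|=O_p(T^{-1/2})$, we may replace $\mathcal A(L)\mathbf u$ by $\boldsymbol\eta$ in (A.5). Now split

$$\mathcal A(L)X_t=\mathcal A(1)X_{t-1}+\nabla X_t+Y_t,\qquad Y_t=\sum_{j\ge2}A_j(X_{t-1}-X_{t-j}),$$

and pair each part with $\Sigma_{\eta\eta}^{-1}\eta_t$ over $t=1,\dots,T$.

- The first part gives exactly $m_T([\Omega_{uu}^{-1},0])$, because $\mathcal A(1)'\Sigma_{\eta\eta}^{-1}=\Omega_{uu}^{-1}\mathcal A(1)^{-1}$.
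- The second gives $b_T(\Sigma_{\epsilon\eta}\Sigma_{\eta\eta}^{-1})+o_p(1)$, by Lemma 1(b) and $\mathbb Ev_t\eta_t'=\Sigma_{\epsilon\eta}$.
- The third gives $o_p(1)$. Indeed, $Y_t$ is $\mathcal I_{t-1}$-measurable and $\|\mathbf Y\|\le T^{-1/2}\omega_1\sum_jj\|A_j\|=O_p(T^{-1/2})$. Multiply $Y_t$ by the $\mathcal I_{t-1}$-measurable indicator of $\{\sum_{s=1}^t\|Y_s\|^2\le T^{-1/2}\}$. This leaves $\sum_tY_t'\Sigma_{\eta\eta}^{-1}\eta_t$ unchanged w.p.a.1, and the modified sum is a martingale with second moment at most $CT^{-1/2}$. ∎

***Proof of Theorem 2.*** Apply Lemma 2 to $\hat\xi_t$, and let $\kappa_T\ge1$ refer to these fits. Part (a) gives $\hat\Sigma\to_p\Sigma$ and, by Cauchy–Schwarz, $|\hat{\mathcal F}_q-\mathcal F|_1\to_p0$. By the Neumann series, the power series $\hat\Psi=\hat{\mathcal F}_q^{-1}$ satisfies $|\hat\Psi-\Psi|_1\to_p0$. In particular, $\hat\Omega\to_p\Omega$.

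Let $N_{ts}$ be the blocks of $\hat M_\xi^{-1}$. Then $N_{ts}=0$ for $t<s$, $N_{ss}=I_{2n}$, and $\hat{\mathcal F}_{\ell_t}(L)N_{ts}=0$ for $t>s$, with $L$ acting on $t$. By (3.3),

$$\hat\Delta=\sum_{s=1}^T\ \sum_{t=T-r_T+1}^TN_{ts}\,\hat S_\xi(\ell_s)\,N_{Ts}'.$$

For $s>q$ the recursion involves only $\hat{\mathcal F}_q$, so $N_{ts}=\hat\Psi_{t-s}$. These columns contribute the sum of $\hat\Psi_i\hat\Sigma\hat\Psi_j'$ over $0\le i\le j<T-q$ with $j-i<r_T$. Since $|\hat\Psi-\Psi|_1\to_p0$ and $r_T\to\infty$, this sum converges in probability to $\Delta$.

For $s\le q$ we start from the crude bound $\|N_{ts}\|\le\kappa_T^t$, which the recursion gives directly. The polynomial

$$\mathcal R(z)=I_{2n}-\Big(\sum_{j=0}^q\Psi_jz^j\Big)\hat{\mathcal F}_q(z)$$

has degree at most $2q$ and no constant term, and $|\mathcal R|_1\le1/2$ w.p.a.1. Because $\hat{\mathcal F}_q(L)N_{ts}=0$ for $t>q$, we have $N_{ts}=\mathcal R(L)N_{ts}$ for $t>2q$. For such $t$, therefore, $\|N_{ts}\|$ is at most half the largest of its $2q$ predecessors. By induction,

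$$\|N_{ts}\|\le\kappa_T^{2q}\,2^{1-t/(2q)},\qquad1\le t\le T.$$

The columns $s\le q$ thus contribute at most $4Tq\,\kappa_T^{4q+1}2^{-T/(2q)}$. The logarithm of this bound is $O_p(q+\log T)-T\log2/(2q)$, which tends to $-\infty$ in probability by Assumption 3. ∎

***Proof of Theorem 3.*** **(a)–(b)** By (3.4),

$$G_T^{-1}(\hat\beta^+-\beta)=\langle\mathbf X,\hat V\mathbf X\rangle^{-1}\big[\langle\mathbf X,\hat V\hat P\boldsymbol\xi\rangle-b_T(\hat\Delta_{vu}^+\hat V)\big].$$

Since $\Delta_{v\xi}(VP)'=\Delta_{vu}^+V$, Lemma 1(c) reduces the bracket to $m_T(VP)+o_p(1)$. The claim follows from (3.1) and $PB_\xi=B_{u.v}$.

**(c)** By (3.5),

$$G_T^{-1}(\hat\beta^+-\beta)=(\mathbf X'\hat W\mathbf X)^{-1}\Big[\big\{\mathbf X'\hat W\mathbf u-b_T(\hat\Sigma_{\epsilon\eta}\hat\Sigma_{\eta\eta}^{-1})\big\}-\big\{\langle\mathbf X,\hat\Gamma\mathbf v\rangle-b_T(\hat\Delta_{vv}\hat\Gamma')\big\}\Big].$$

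The matrices $\hat\Sigma$, $\hat\Delta$ and $\hat\Gamma$ are consistent by Theorem 2. The first expression in braces is then $m_T([\Omega_{uu}^{-1},0])+o_p(1)$ by Theorem 1, and the second is $m_T([0,\Gamma])+o_p(1)$ by Lemma 1(c). Their difference is $m_T(\Omega_{uu}^{-1}P)+o_p(1)$. The first claim of Theorem 1 and (3.1) finish the proof. ∎

***Proof of Remark 1.*** Let $\mathcal A_\ell$, $A_j(\ell)$ and $S(\ell)$ be the population quantities. The best linear predictor of $u_t$ from $\ell$ lags is $\sum_{j\le\ell}A_ju_{t-j}$ plus the projection of $\sum_{j>\ell}A_ju_{t-j}$ on those lags. Projections contract, and the spectral density is bounded away from zero. Therefore

$$\sum_{j\le\ell}\|A_j(\ell)-A_j\|^2\le C\tau_\ell^2,\qquad0\preceq S(\ell)-\Sigma_{\eta\eta}\preceq C\tau_\ell^2I_n.$$

This replaces Lemma 2(a), so Steps 2 and 3 of the proof of Theorem 1 apply as they stand.

For Step 1, Cauchy–Schwarz gives $|\mathcal A_\ell-\mathcal A|_1+\|S(\ell)^{-1}-\Sigma_{\eta\eta}^{-1}\|\le C(1+\ell)^{-1/2}$ and $\sum_jj\|A_j(q)\|\le C\sqrt q$. The change made in that step has the form $\sum_{s,t=1}^TX_s'\Xi_{st}w_t$ with nonrandom $\Xi_{st}$. Adding the contributions from the two ends of the sample,

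$$\sum_{s,t}\|\Xi_{st}\|\le C\sum_{t=1}^qt^{-1/2}+C\sum_jj\|A_j(q)\|\le C\sqrt q.$$

The change is thus $O_p(\sqrt{q/T})=o_p(1)$, and (A.3) holds. ∎
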